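# Stationarity of soft ascent-descent from a single scalar martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main formal guarantee for the soft ascent-descent (SoftAD) method of Holland and Nakatani (2023) is a high-probability bound on the average gradient norm under clipped, normalized momentum updates. The known route to this bound applies a Freedman-type inequality for vectors at every step, followed by a union bound. We give a self-contained proof whose only concentration step is one use of the scalar Azuma–Hoeffding inequality. The algorithm, parameters and assumptions are unchanged, and the confidence factor improves from order $\log(T/\delta)$ to order $1+\sqrt{\log(1/\delta)}$. The coefficient on the smoothness constant becomes $\sqrt2$. This covers the stated coefficient $3/2$, for which the original calculation gives only $2-o(1)$.

## 1 Introduction

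A learning algorithm is often run just once, so it is useful to have guarantees that hold with high probability. When stochastic gradients have only a finite second moment, a well-known way to obtain them is to clip each gradient, average using momentum, and normalize the step (Cutkosky and Mehta, 2021). Holland and Nakatani (2023) apply this procedure to SoftAD, a smooth, pointwise alternative to the flooding method of Ishida et al. (2020). Their main theoretical result (their Proposition 3) bounds the average gradient norm over $T$ steps at the rate $T^{-1/4}\log(T/\delta)$.

Their proof checks the hypotheses of Theorem 2 of Cutkosky and Mehta (2021), and the work lies in that theorem. It controls the momentum error at *every* step, using a dimension-free, variance-sensitive concentration inequality for vector martingales. Later analyses of the same and related algorithms keep this design (Liu et al., 2023; Li and Liu, 2023). The conclusion, however, only involves an *average* over steps.

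In this work we bound the average directly. A smoothed norm of the momentum noise contracts in conditional mean, up to a small additive term, and the fluctuations around that mean form one bounded scalar martingale difference sequence. Averaging also helps with the error that momentum incurs by lagging behind the gradient, because part of that error telescopes.

We recall the setting and the target bound in §2, and state our results in §3. Their scope is discussed in §4. Appendix A credits the ideas we use, and Appendix B contains the complete proofs.

## 2 Background

Let $\mathcal W\subseteq\mathbb R^d$ be convex, let $\|\cdot\|$ be the Euclidean norm, and let $\mathsf Z,\mathsf Z_1,\mathsf Z_2,\ldots$ be independent and identically distributed. For each $z$, the loss $\ell(\cdot;z)$ is differentiable on an open set containing $\mathcal W$. We assume that for all $v,w\in\mathcal W$,

$$
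\mathbf E\|\nabla\ell(v;\mathsf Z)-\nabla\ell(w;\mathsf Z)\|\le L_\ell\|v-w\|,
\qquad
\sigma^2:=\mathbf E\sup_{u\in\mathcal W}\|\nabla\ell(u;\mathsf Z)\|^2<\infty .
$$

These are the assumptions of Holland and Nakatani (2023, §3.2 and §B.5). We put $L:=\sigma^2+L_\ell$, which is their $L_{\mathrm{AD}}$. For a vector $v\ne0$ we write $\widehat v:=v/\|v\|$, and we set $\widehat 0:=0$.

### 2.1 Soft ascent-descent

Fix a threshold $\theta\in\mathbb R$, and let $\rho(s):=\sqrt{s^2+1}-1$ and $\phi:=\rho'$. The SoftAD objective, taken to be finite on $\mathcal W$, and its stochastic gradients are

$$
S(w):=\theta+\mathbf E\,\rho(\ell(w;\mathsf Z)-\theta),
\qquad
G_t(w):=\phi(\ell(w;\mathsf Z_t)-\theta)\,\nabla\ell(w;\mathsf Z_t).
$$

We use only the following properties, which are verified in §B.2. For $v,w\in\mathcal W$,

$$
\mathbf E\,G_t(w)=\nabla S(w),\qquad
\mathbf E\|G_t(w)\|^2\le\sigma^2,\qquad
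\|\nabla S(v)-\nabla S(w)\|\le L\|v-w\|. \tag{1}
$$

In particular $\|\nabla S\|\le\sigma$. If $\sigma=0$, then $S$ is constant and the stationarity bounds below are trivial, so we take $\sigma>0$.

Given a horizon $T\ge1$, the parameters are

$$
a:=T^{-1/2},\qquad b:=1-a,\qquad \alpha:=T^{-3/4},\qquad \gamma:=\sigma/\sqrt a .
$$

From $w_1\in\mathcal W$ and $M_0:=0$, the algorithm computes

$$
\overline G_t:=\frac{G_t(w_t)}{\max\{1,\|G_t(w_t)\|/\gamma\}},\qquad
M_t:=bM_{t-1}+a\overline G_t,\qquad
w_{t+1}:=w_t-\alpha\widehat M_t . \tag{2}
$$

As in the original statement, the iterates $w_1,\ldots,w_{T+1}$ are assumed to lie in $\mathcal W$. Write $g_t:=\nabla S(w_t)$ and $\Delta:=S(w_1)-S(w_{T+1})$. Our target, Proposition 3 of Holland and Nakatani (2023), asserts that for $0<\delta<1$, with probability at least $1-\delta$,

$$
\frac1T\sum_{t=1}^T\|g_t\|\le\frac1{T^{1/4}}\left(\Delta+\frac{3L}{2}+2\sigma(1+C_\delta)\right), \tag{3}
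$$

where $C_\delta:=10\log(3T/\delta)+4\sqrt{\log(3T/\delta)}+1$.

### 2.2 Links to normalized momentum

Following Cutkosky and Mehta (2020, 2021), we split the momentum error in two. Let $m_0:=g_1$ and $m_t:=bm_{t-1}+ag_t$ be the moving average of the true gradients. Define the *noise* $e_t:=M_t-m_t$ and the *lag* $x_t:=g_t-m_{t-1}$. Since $g_t-m_t=bx_t$, we have

$$
g_t=M_t+bx_t-e_t, \tag{4}
$$

and the two parts obey the recursions

$$
e_t=be_{t-1}+a(\overline G_t-g_t),\qquad e_0=-g_1, \tag{5}
$$

$$
x_{t+1}=bx_t+(g_{t+1}-g_t),\qquad x_1=0. \tag{6}
$$

The usual analysis unrolls these recursions and bounds $\|e_t\|$ and $\|x_t\|$ separately for each $t$.

## 3 Averaging the momentum error

To first order, step $t$ lowers the objective by $\alpha\langle\widehat M_t,g_t\rangle$, so we need to compare this inner product with $\|g_t\|$. Using (4) and $\langle\widehat g_t-\widehat M_t,M_t\rangle\le0$, we get

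$$
\begin{aligned}
\|g_t\|-\langle\widehat M_t,g_t\rangle
&=\langle\widehat g_t-\widehat M_t,\,g_t\rangle
\le\langle\widehat g_t-\widehat M_t,\,bx_t-e_t\rangle\\
&\le b\big(\langle\widehat g_t,x_t\rangle+\|x_t\|\big)+2\|e_t\| .
\end{aligned}\tag{7}
$$

We now average each term on the right over $t$.

### 3.1 Noise and lag

The natural scale of the noise is $c:=\sigma T^{-1/4}$. We track the smoothed norm $V_t:=\sqrt{\|e_t\|^2+c^2}$. A second-moment calculation shows that its conditional mean is at most $bV_{t-1}+2ac$, and clipping keeps it within $2c$ of that mean. Summing over $t$ leads to the following bound.

**Proposition 1 (Average noise).** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$
\frac1T\sum_{t=1}^T\|e_t\|\le\frac{3\sigma}{T^{1/4}}\left(1+\sqrt{\log(1/\delta)}\right).
$$

For the lag, induction in (6) gives $a\|x_t\|\le L\alpha$. Together with Proposition 1, this one line already yields the rate in (3), with coefficient $2$ on $L$. To get below $3/2$, we keep the sign of $\langle\widehat g_t,x_t\rangle$. A steady lag pointing along the gradient makes $\|g_t\|$ grow, and the net growth cannot exceed $\sigma$.

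**Proposition 2 (Average lag).** *On every run of the algorithm,*

$$
\frac1T\sum_{t=1}^T b\big(\langle\widehat g_t,x_t\rangle+\|x_t\|\big)\le\frac{\sqrt{2b}\,L+\sigma}{T^{1/4}} .
$$

### 3.2 Comparison of convergence guarantees

Inserting these two bounds into (7) gives the main result.

**Proposition 3 (Stationarity for SoftAD).** *In the setting of §2, for every $T\ge1$ and $0<\delta<1$, the iterates (2) satisfy*

$$
\frac1T\sum_{t=1}^T\|\nabla S(w_t)\|\le\frac1{T^{1/4}}\left(S(w_1)-S(w_{T+1})+\sqrt2\,L+\sigma\Big(7+6\sqrt{\log(1/\delta)}\Big)\right) \tag{8}
$$

*with probability at least $1-\delta$. In particular, (3) holds.*

**Remark 4 (Comparing the proofs).** Cutkosky and Mehta (2021) first establish a Freedman-type inequality for sums of clipped random vectors. They apply it to $T$ different weighted sums and take a union bound. The Euclidean treatment of Liu et al. (2023) builds two auxiliary scalar martingales for each of these sums. One can instead quote the Pinelis–Bernstein inequality, as Li and Liu (2023) do for a related algorithm, but that moves the vector concentration argument into the citation. Our proof has one scalar martingale in total, and needs only a bound on its increments. It uses no vector concentration inequality, no Bernstein-type tail bound and no union bound.

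**Remark 5 (Comparing the constants).** In the intermediate bound displayed by Holland and Nakatani (2023, §B.3), the smoothness terms add up to

$$
\frac{\alpha L}{2}+\frac{2b\alpha L}{1-b}=\left(2-\frac{3}{2\sqrt T}\right)\frac{L}{T^{1/4}} .
$$

The coefficient exceeds $3/2$ once $T>9$. Substituting the parameters therefore does not by itself give (3) when $L$ is large relative to $\sigma$. Proposition 2 closes this gap, and is needed for no other purpose.

## 4 Limitations and concluding remarks

The stationarity guarantee for SoftAD concerns a time average, and working with that average throughout gives an elementary proof of a stronger bound. The argument applies to any objective and gradient estimator satisfying (1).

We do not recover the full generality of Cutkosky and Mehta (2021), who allow smooth Banach spaces and moments of order below two. Nor do we obtain the per-step error bounds that they use to select an individual iterate. Neither is part of (3). The companion results of Holland and Nakatani on flooding and on non-smooth losses are not treated here, and we do not claim that the constants in (8) are optimal.

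## A Bibliographic notes

The closest earlier work is that of Cutkosky and Mehta (2020, 2021). The algorithm and the split into noise and lag are theirs. Inequality (7) is a variant of their one-step estimate in which one inner product is left unbounded. The bound on the clipping bias used below is standard; see for example Bubeck et al. (2013).

Hübler et al. (2024) also concentrate one scalar quantity over the whole run, namely the cosine between the gradient and its estimate. They treat mini-batch normalized SGD without clipping, and report obstacles to including momentum. Our argument relies on clipping, so it does not address their question.

Combining a drift inequality with controlled increments is classical (Hajek, 1982), and Law et al. (2022) use it for stochastic approximation. Smoothing the norm at the origin is also a standard device; here $V_t=c+c\rho(\|e_t\|/c)$. Identity (11) below is a discrete form of the usual energy identity for the equation $x'+ax=f$. For a Lyapunov treatment of momentum lag without normalization, see Liu et al. (2020). Our contribution is the use of these tools to prove Propositions 1 and 2.

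## B Technical appendix

### B.1 Proofs

Write $\mathbf E_{t-1}$ for expectation given $\mathsf Z_1,\ldots,\mathsf Z_{t-1}$. These variables determine $w_t$, $g_t$ and $e_{t-1}$.

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $(D_t)$ is a real adapted sequence with $\mathbf E_{t-1}D_t=0$ and $|D_t|\le r$ for a constant $r>0$, then

$$
\mathbf P\left\{\sum_{t=1}^TD_t>r\sqrt{2T\log(1/\delta)}\right\}\le\delta . \tag{9}
$$

Indeed, convexity gives $\mathbf E_{t-1}\exp(\lambda D_t)\le\cosh(\lambda r)\le\exp(\lambda^2r^2/2)$. Markov's inequality for $\exp(\lambda\sum_tD_t)$ with $\lambda=r^{-1}\sqrt{2\log(1/\delta)/T}$ then gives (9).

**Proof of Proposition 1.** With $c=\sigma\sqrt a$, the parameters satisfy $a\gamma=\sigma^2/\gamma=c$ and $a^2\sigma^2=ac^2$.

Clipping moves a vector $v$ by $\max\{0,\|v\|-\gamma\}\le\|v\|^2/\gamma$, and does not increase its norm. So (1) gives

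$$
\|\mathbf E_{t-1}\overline G_t-g_t\|\le\sigma^2/\gamma=c,
\qquad
\mathbf E_{t-1}\|\overline G_t-\mathbf E_{t-1}\overline G_t\|^2\le\sigma^2 .
$$

Recall that $V_t^2=\|e_t\|^2+c^2$. Splitting the second moment of (5) into squared mean and variance, we obtain

$$
\mathbf E_{t-1}V_t^2
\le(b\|e_{t-1}\|+ac)^2+(1+a)c^2
\le(b\|e_{t-1}\|+ac)^2+\big(bc+\tfrac32ac\big)^2,
$$

where the last step uses $1+a\le(1+a/2)^2=(b+3a/2)^2$. The right side is the squared length of the plane vector $b\,(\|e_{t-1}\|,c)+ac\,(1,\tfrac32)$. Since $\|(1,\tfrac32)\|\le2$, Jensen's inequality and the triangle inequality yield

$$
\mathbf E_{t-1}V_t\le bV_{t-1}+2ac . \tag{10}
$$

Put $D_t:=V_t-\mathbf E_{t-1}V_t$. Given the past, $V_t$ is a $1$-Lipschitz function of $a\overline G_t$, which lies in a ball of radius $a\gamma=c$. Hence $|D_t|\le2c$.

By (10), $V_t\le bV_{t-1}+2ac+D_t$. Summing over $t$ and using $V_T\ge0$, we get

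$$
a\sum_{t=1}^TV_t\le bV_0+2acT+\sum_{t=1}^TD_t .
$$

Here $bV_0\le(1-a)\sqrt{1+a}\,\sigma\le\sigma$. Divide by $aT=\sqrt T$ and apply (9) with $r=2c$. With probability at least $1-\delta$,

$$
\frac1T\sum_{t=1}^T\|e_t\|\le\frac1T\sum_{t=1}^TV_t
\le\frac{\sigma}{\sqrt T}+2c+2c\sqrt{2\log(1/\delta)}
\le3c\left(1+\sqrt{\log(1/\delta)}\right).\qquad\square
$$

**Proof of Proposition 2.** Put $y_t:=x_{t+1}-x_t$, so that (6) reads $g_{t+1}-g_t=ax_t+y_t$. We use this equation twice.

First, take its inner product with $\widehat g_t$. This gives $a\langle\widehat g_t,x_t\rangle\le\|g_{t+1}\|-\|g_t\|+\|y_t\|$. The differences of gradient norms sum to at most $\sigma$, so

$$
a\sum_{t=1}^Tb\big(\langle\widehat g_t,x_t\rangle+\|x_t\|\big)\le\sigma+\sum_{t=1}^Tb\big(a\|x_t\|+\|y_t\|\big).
$$

Second, take its squared norm. Since $2\langle x_t,y_t\rangle=\|x_{t+1}\|^2-\|x_t\|^2-\|y_t\|^2$, we have

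$$
\|g_{t+1}-g_t\|^2=a^2\|x_t\|^2+b\|y_t\|^2+a\big(\|x_{t+1}\|^2-\|x_t\|^2\big). \tag{11}
$$

The left side is at most $L^2\alpha^2$ by (1) and (2). The last term has a non-negative sum because $x_1=0$. Therefore

$$
\sum_{t=1}^Tb^2\big(a\|x_t\|+\|y_t\|\big)^2\le2b\sum_{t=1}^T\big(a^2\|x_t\|^2+b\|y_t\|^2\big)\le2bTL^2\alpha^2 .
$$

By Cauchy–Schwarz, $\sum_tb(a\|x_t\|+\|y_t\|)\le\sqrt{2b}\,TL\alpha$. Insert this into the first display and divide by $aT$. The claim follows from $\alpha/a=T^{-1/4}$ and $1/(aT)\le T^{-1/4}$. $\square$

**Proof of Proposition 3.** Integrating the $L$-Lipschitz gradient along the segment from $w_t$ to $w_{t+1}$ gives

$$
S(w_{t+1})\le S(w_t)-\alpha\langle\widehat M_t,g_t\rangle+\frac{L\alpha^2}{2}.
$$

Summing over $t$,

$$
\frac1T\sum_{t=1}^T\langle\widehat M_t,g_t\rangle\le\frac{\Delta}{\alpha T}+\frac{L\alpha}{2}=\frac{\Delta+aL/2}{T^{1/4}} .
$$

Now average (7) and apply Propositions 1 and 2. With probability at least $1-\delta$,

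$$
\frac1T\sum_{t=1}^T\|g_t\|\le\frac1{T^{1/4}}\left(\Delta+\Big(\frac a2+\sqrt{2b}\Big)L+\sigma\Big(7+6\sqrt{\log(1/\delta)}\Big)\right).
$$

Since $\sqrt{2b}\le\sqrt2\,(1-a/2)\le\sqrt2-a/2$, this proves (8).

Finally, $\sqrt2<3/2$, and $\log(3T/\delta)\ge\max\{1,\log(1/\delta)\}$ gives $2(1+C_\delta)\ge24+8\sqrt{\log(1/\delta)}$. Thus (8) implies (3). $\square$

### B.2 Smoothness check

It remains to verify (1). Let $K(z):=\sup_{u\in\mathcal W}\|\nabla\ell(u;z)\|$, so that $\mathbf EK(\mathsf Z)^2=\sigma^2$. Let $f(w;z):=\rho(\ell(w;z)-\theta)$, so that $G_t(w)=\nabla f(w;\mathsf Z_t)$.

Since $|\phi|\le1$, we have $\|\nabla f(w;z)\|\le K(z)$ on $\mathcal W$. This gives the second-moment bound.

Because $\mathcal W$ is convex, the mean value theorem shows that $\ell(\cdot;z)$ and $f(\cdot;z)$ are $K(z)$-Lipschitz on $\mathcal W$. The quotient

$$
\frac{f(v;z)-f(w;z)-\langle\nabla f(w;z),v-w\rangle}{\|v-w\|}
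$$

is thus at most $2K(z)$ in absolute value, and it tends to zero as $v\to w$ in $\mathcal W$. By dominated convergence, $\mathbf E\,G_t(w)$ is the gradient of $S$ at $w$. At boundary points, $\nabla S(w)$ denotes this derivative relative to $\mathcal W$.

Lastly, $\phi$ is $1$-Lipschitz, since $\phi'(s)=(1+s^2)^{-3/2}$. Hence

$$
\begin{aligned}
\|\nabla f(v;z)-\nabla f(w;z)\|
&\le|\ell(v;z)-\ell(w;z)|\,\|\nabla\ell(v;z)\|+\|\nabla\ell(v;z)-\nabla\ell(w;z)\|\\
&\le K(z)^2\|v-w\|+\|\nabla\ell(v;z)-\nabla\ell(w;z)\| .
\end{aligned}
$$

Taking expectations shows that $\nabla S$ is Lipschitz with constant $\sigma^2+L_\ell=L$. $\square$
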